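# A PROOF WITHOUT SUPREMA OF THE PARAMETRIC MINIMAL POINT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of the parametric minimal point theorem of Bao, Mordukhovich and Soubeyran. The three original assumptions are kept: along decreasing sequences the step lengths tend to zero, the Cauchy property yields a lower bound, and comparable limits coincide. The proof follows one rule: make a longer step than the last one if possible, and otherwise stay. It needs no suprema, no sequence of tolerances, and no auxiliary ordering principle. We also derive from it the Ekeland principle of the same authors for set-valued mappings with variable post-less preorders, under their assumptions.

2020 *Mathematics Subject Classification.* 49J53, 54E50, 90C29.

*Key words and phrases.* Minimal points, quasimetric spaces, preorders, variational principles, variable ordering structures.

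## 1. Introduction and motivations

Many existence results of variational analysis, beginning with the Ekeland variational principle [6], assert that a suitable preorder has a minimal point. Abstract results of this kind were developed by Brézis and Browder [3], Dancs, Hegedüs and Medvegyev [5], Turinici [10, 11], and Kang and Park [9]; see [7, 8] for product spaces. Motivated by models of behavioral sciences, Bao, Mordukhovich and Soubeyran [1, Theorem 3.1] established a *parametric minimal point theorem* in the product of a quasimetric space and an arbitrary set. It is the main result of [1] and the source of the variational principles obtained there.

The central task in proving such a theorem is to reach points from which *every* admissible step is short, knowing only that the steps of *each single* decreasing sequence tend to zero. The shortest proofs known to us [1, 2, 8] take the supremum of the admissible step lengths and then select a step that attains it up to a prescribed tolerance.

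We show that neither the supremum nor the tolerance is needed. It suffices to *make a longer step than the last one whenever possible*. Since the step lengths tend to zero, this is impossible infinitely often. At those moments every admissible step is at most as long as the last one, which is the required estimate. We have not found this selection rule in the literature. The theorem itself and the passage from the estimate to a minimal point are not new.

The paper proceeds as follows. Section 2 fixes the terminology. Section 3 reviews the earlier arguments, proves the theorem, and gives a variant without the Hausdorff condition. Section 4 derives the set-valued Ekeland principle of [1, Theorem 4.2], and Section 5 contains closing comments. None of the proofs relies on a result from the cited papers.

## 2. Basic definitions and preliminaries

We use the terminology of [1]. A *quasimetric* on a set $X$ is a function $q\colon X\times X\to[0,\infty)$ such that $q(x,x)=0$ and $q(x,w)\le q(x,u)+q(u,w)$ for all $x,u,w\in X$. We say that:

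- $\{x_k\}$ *converges* to $x$ if $q(x_k,x)\to0$;
- $\{x_k\}$ is *Cauchy* if for each $\varepsilon>0$ there is $N$ with $q(x_k,x_m)<\varepsilon$ whenever $m\ge k\ge N$;
- $(X,q)$ is *complete* if every Cauchy sequence converges, and *Hausdorff* if no sequence has two different limits.

Let $Z$ be a nonempty set, and let $\Xi\subset X\times Z$ carry a *preorder* $\preceq$, i.e., a reflexive and transitive relation. Pairs compared by $\preceq$ are always understood to lie in $\Xi$. A sequence $p_k=(x_k,z_k)$ is *decreasing* if $p_{k+1}\preceq p_k$ for all $k$. By transitivity, its subsequences are decreasing too. The sequence *ends at* $(\bar x,\bar z)$ if $(\bar x,\bar z)\preceq p_k$ for all $k$ and $q(x_k,\bar x)\to0$. This is the meaning that the phrase has in the proof of [1, Theorem 3.1].

**Definition 2.1** (minimal and partially minimal points). A pair $(\bar x,\bar z)\in\Xi$ is:

(i) PARTIALLY MINIMAL if $(x,z)\preceq(\bar x,\bar z)$ implies $x=\bar x$;

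(ii) MINIMAL if $(x,z)\preceq(\bar x,\bar z)$ implies $(x,z)=(\bar x,\bar z)$.

## 3. Parametric minimal point theorem

The sequential proofs known to us of this theorem and its close relatives are of three kinds.

- *Almost longest steps.* In [1] and in Bao and Théra [2, Theorem 4.5], the next point $p_{k+1}\preceq p_k$ is required to satisfy
$$q(x_k,x_{k+1})\ge\sup\big\{q(x_k,x)\,\big|\,(x,z)\preceq p_k\big\}-\varepsilon_k \tag{3.1}$$
with prescribed tolerances $\varepsilon_k\downarrow0$. The method descends from [5] and from Crandall's proof of the Ekeland principle presented in [6]. The supremum may be infinite, so the right-hand side has to be truncated. Hamel and Zălinescu do this, for metric spaces, in their second proof of [8, Theorem 3.7].

- *Nested recursions.* In the approach associated with Turinici [10] and Kang and Park [9], a first recursion shows by contradiction that every point lies above one below which all steps are shorter than a given $\varepsilon$. A second recursion applies this fact with $\varepsilon=\varepsilon_k\downarrow0$.

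- *Reduction to another principle.* The first proof of [8, Theorem 3.7] applies the Brézis–Browder principle to the diameters of the projected level sets. A further recursion shows that the resulting diameter is zero.

Here is the statement of [1, Theorem 3.1], followed by the new proof.

**Theorem 3.1** (parametric minimal point theorem). *Let $(X,q)$ be a quasimetric space, $Z$ a nonempty set, and $\preceq$ a preorder on $\Xi\subset X\times Z$. Fix $p_0=(x_0,z_0)\in\Xi$, put $\mathcal L:=\{p\in\Xi\mid p\preceq p_0\}$, and suppose that every decreasing sequence $\{(x_k,z_k)\}\subset\mathcal L$ has the following properties:*

(A1) CONVERGENCE MONOTONICITY: $q(x_k,x_{k+1})\to0$.

(A2) LIMITING MONOTONICITY: *if $\{x_k\}$ is Cauchy, then $\{(x_k,z_k)\}$ has a lower bound in $\mathcal L$.*

(A3) HAUSDORFF MONOTONICITY: *if $(u,v)\preceq(x,z)$, $q(x_k,x)\to0$, and $q(x_k,u)\to0$, then $u=x$.*

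*Then some decreasing sequence starts at $p_0$ and ends at a partially minimal point $(\bar x,\bar z)$ of $\Xi$. This point is minimal if it satisfies the domination condition*
$$(\bar x,z)\preceq(\bar x,\bar z)\Longrightarrow z=\bar z. \tag{3.2}$$

*Proof.* Put $p_1:=p_0$. Once $p_k=(x_k,z_k)$ is chosen for some $k\ge1$, let $\ell_k:=q(x_{k-1},x_k)$ be the length of the last step. Choose $p_{k+1}\preceq p_k$ with $q(x_k,x_{k+1})>\ell_k$ if possible. Otherwise put $p_{k+1}:=p_k$ and call $k$ a *stop*. Thus at every stop
$$q(x_k,x)\le\ell_k\quad\text{for all }(x,z)\preceq p_k. \tag{3.3}$$

By (A1) we have $\ell_k\to0$. Nonnegative numbers tending to zero cannot increase strictly from some index on, so there are infinitely many stops.

Keep only $p_0$ and the terms $p_k$ at the stops. For stops $m\ge k$, (3.3) gives $q(x_k,x_m)\le\ell_k$, so this decreasing subsequence has Cauchy first components. By (A2) it has a lower bound $(\bar x,\bar z)\in\mathcal L$. If $(x,z)\preceq(\bar x,\bar z)$, then (3.3) applies to both pairs and gives $q(x_k,\bar x)\to0$ and $q(x_k,x)\to0$ along the stops. Hence the subsequence ends at $(\bar x,\bar z)$, and $x=\bar x$ by (A3). Under (3.2) we also get $z=\bar z$. $\square$

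**Remark 3.2** (on the proof of Theorem 3.1).

(i) The proof consists of one recursion and one use of each assumption. Compared with (3.1), it dispenses with the supremum, the tolerances, and the truncation. Compared with the other two approaches, it dispenses with the second recursion, together with the tolerances or the auxiliary principle. The key estimate (3.3) needs no derivation, since it is the definition of a stop. The last paragraph of the proof is the classical ending, as in [1] and [2, Theorem 4.1].

(ii) The remaining recursion is one application of the principle of dependent choices. It cannot be avoided, because Theorem 3.1 implies that principle in set theory without choice. Such implications are known for related variational principles [4, 12], and here the argument is brief.

Let $R$ be a relation on a set $A$ such that every element has an $R$-successor, and suppose that no infinite $R$-chain starts at $a\in A$. Let $X$ be the set of finite $R$-chains starting at $a$, with the discrete metric. Take $Z$ to be a singleton, and let $u\preceq x$ mean that $u$ extends or equals $x$. Decreasing sequences are eventually constant, so (A1)–(A3) hold. The theorem then gives a chain with no proper extension, a contradiction.

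The next example shows that the truncation is really needed in (3.1), although it is omitted in [1, formula (3.3)].

**Example 3.3** (almost longest steps may not exist). Take $X=\{0,1,2,\dots\}$ with the usual metric, a singleton $Z$, and $x_0=0$. Let $u\preceq x$ mean that $u=x$ or $x=0$. Decreasing sequences are eventually constant, so (A1)–(A3) hold. The supremum in (3.1) is infinite at $x_0$, and no first step satisfies that inequality. The rule in the proof of Theorem 3.1 moves to an arbitrary positive integer, which is a minimal point, and stays there.

Applying the same rule to every second step shows what remains true without (A3). The statement belongs in substance to the maximality principles of [9, 10, 11], and we include it for its proof.

**Proposition 3.4** (minimality without the Hausdorff condition). *In the setting of Theorem 3.1, assume only* (A1) *and* (A2). *Then there is $(\bar x,\bar z)\in\mathcal L$ such that*
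$$q(\bar x,u)=0\quad\text{for all }(u,v)\preceq(\bar x,\bar z).$$
*This point is partially minimal provided that* (A3) *holds for constant sequences.*

*Proof.* Put $p_2:=p_1:=p_0$. Once $p_{2k}$ is chosen for some $k\ge1$, let $\ell_k:=q(x_{2k-1},x_{2k})$. Choose $p_{2k+2}\preceq p_{2k+1}\preceq p_{2k}$ with $q(x_{2k+1},x_{2k+2})>\ell_k$ if possible, and otherwise let both points equal $p_{2k}$. By (A1) we have $\ell_k\to0$, so the choice is impossible for infinitely many $k$. For these $k$,
$$q(x,u)\le\ell_k\quad\text{whenever }(u,v)\preceq(x,z)\preceq p_{2k}.$$
Hence the whole sequence $\{x_n\}$ is Cauchy, and (A2) gives a lower bound $(\bar x,\bar z)\in\mathcal L$ of $\{p_n\}$. If $(u,v)\preceq(\bar x,\bar z)$, then $q(\bar x,u)\le\ell_k$ for infinitely many $k$, so $q(\bar x,u)=0$. Condition (A3) for the constant sequence $(\bar x,\bar z)$ turns this into $u=\bar x$. $\square$

## 4. Set-valued variational principle with variable ordering

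We now derive the principal application in [1], so that it too has a complete proof based on Section 3. The preorder and the verification of (A1) and (A2) are those of [1, Theorem 4.2], condensed by means of implication (4.3) below.

Let $Z$ be a real topological vector space with an ordering structure $K\colon Z\rightrightarrows Z$. The *post-less* relation and the minimal points of a set $A\subset Z$ are defined by
$$v\le_K z\iff v\in z-K[z],\qquad \operatorname{Min}A:=\big\{z\in A\,\big|\,A\cap(z-K[z])=\{z\}\big\}.$$
We write $\operatorname{cone}A:=\{ta\mid t\ge0,\ a\in A\}$, and $\operatorname{gph}F:=\{(x,z)\mid z\in F(x)\}$ for $F\colon X\rightrightarrows Z$.

**Theorem 4.1** (set-valued Ekeland principle with variable post-less preorders). *Let $(X,q)$ be a complete quasimetric space that is Hausdorff or, more generally, such that $q(x,u)=0$ implies $x=u$. Let $F\colon X\rightrightarrows Z$, $(x_0,z_0)\in\operatorname{gph}F$, and $\xi\in Z$, and let $\Theta\subset Z$ be a convex cone. Assume that:*

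(H1) *Each set $K[z]$ is closed, contains $0$, and satisfies $K[z]+\operatorname{cone}\{\xi\}\subset K[z]$.*

(H2) *If $v\le_K z$, then $K[v]+K[z]\subset K[z]$.*

(H3) *$F(X)\subset M+\Theta$ for some bounded set $M\subset Z$.*

(H4) *If $\{(x_k,z_k)\}\subset\operatorname{gph}F$, $q(x_k,x)\to0$, and $z_{k+1}\le_K z_k$ for all $k$, then some $z\in\operatorname{Min}F(x)$ satisfies $z\le_K z_k$ for all $k$.*

(H5) *$\xi\notin\operatorname{cl}(-\Theta-\operatorname{cone}K[z_0])$.*

*Then for each $\gamma>0$ there is $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar z\in\operatorname{Min}F(\bar x)$ such that*
$$\bar z+\gamma q(x_0,\bar x)\xi\le_K z_0, \tag{4.1}$$
$$z+\gamma q(\bar x,x)\xi\not\le_K\bar z\quad\text{for all }(x,z)\in\operatorname{gph}F\setminus\{(\bar x,\bar z)\}. \tag{4.2}$$
*If in addition $\gamma=\varepsilon/\lambda$ with $\varepsilon,\lambda>0$, and $(F(x)+\varepsilon\xi)\cap(z_0-K[z_0])=\emptyset$ for all $x\in X$, then $q(x_0,\bar x)\le\lambda$.*

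*Proof.* For $s,t\ge0$ and any real $r\le s+t$ we have
$$\big[v+s\xi\le_K z,\ \ w+t\xi\le_K v\big]\Longrightarrow w+r\xi\le_K z. \tag{4.3}$$
Indeed, the first premise and (H1) give $v\le_K z$. Then (H2) and (H1) yield
$$z-w-r\xi=(z-v-s\xi)+(v-w-t\xi)+(s+t-r)\xi\in K[z]+K[v]+\operatorname{cone}\{\xi\}\subset K[z].$$

On $\Xi:=\operatorname{gph}F$ define
$$(u,v)\preceq(x,z)\iff v+\gamma q(x,u)\xi\le_K z.$$
By (H1), this relation is reflexive and implies $v\le_K z$. It is transitive by (4.3) and the triangle inequality. Let $\{(x_k,z_k)\}_{k\ge1}$ be a decreasing sequence in the level set $\mathcal L$ of $(x_0,z_0)$.

To verify (A1), put $t_m:=\gamma\sum_{k=1}^m q(x_{k-1},x_k)$. Induction using (4.3) gives $z_m+t_m\xi\le_K z_0$. By (H3) there are $w_m\in M$ with $z_m\in w_m+\Theta$, and so
$$\xi-\frac{z_0-w_m}{t_m}\in-\Theta-\operatorname{cone}K[z_0]\quad\text{whenever }t_m>0.$$
If $t_m\to\infty$, the left-hand side tends to $\xi$ because $M$ is bounded, which contradicts (H5). Hence the series converges and its terms tend to zero.

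To verify (A2), suppose that $\{x_k\}$ is Cauchy. Let $x$ be a limit of it, and take $z$ from (H4). For $n\ge k$ we have $z_n+\gamma q(x_k,x_n)\xi\le_K z_k$ and $z\le_K z_n$. By (4.3) and the triangle inequality,
$$z+\gamma\big(q(x_k,x)-q(x_n,x)\big)\xi\in z_k-K[z_k].$$
Since $K[z_k]$ is closed, letting $n\to\infty$ gives $(x,z)\preceq(x_k,z_k)$ for every $k$. In particular, $(x,z)\in\mathcal L$.

Theorem 3.1 in the Hausdorff case, or Proposition 3.4 in the more general case, now provides a partially minimal point $(\bar x,z')\in\mathcal L$. Condition (H4) for the constant sequence $(\bar x,z')$ gives $\bar z\in\operatorname{Min}F(\bar x)$ with $\bar z\le_K z'$. Thus $(\bar x,\bar z)\preceq(\bar x,z')\preceq(x_0,z_0)$, which proves (4.1). If $(x,z)\preceq(\bar x,\bar z)$, then $x=\bar x$ by the partial minimality of $(\bar x,z')$. Therefore $z\in F(\bar x)$ and $z\le_K\bar z$, so $z=\bar z$. This proves (4.2).

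Finally, let $\gamma=\varepsilon/\lambda$ and suppose that $q(x_0,\bar x)>\lambda$. Then $\gamma q(x_0,\bar x)>\varepsilon$, so (4.1) and (H1) give $\bar z+\varepsilon\xi\in z_0-K[z_0]$. This contradicts the additional assumption. $\square$

## 5. Concluding remarks

The earlier proofs of the parametric minimal point theorem were already short. The simplification obtained here concerns their one substantial step, the construction of the sequence, where approximate maximization is replaced by a comparison with the preceding step. This may also suit the behavioral models that motivated [1], in which $q$ is a cost of change. An agent following the new rule need not know the largest cost of an acceptable change, only whether some acceptable change costs more than the last one.

## References

Result numbers in [2] and [8] refer to the arXiv versions.

[1] T. Q. Bao, B. S. Mordukhovich and A. Soubeyran, *Minimal points, variational principles, and variable preferences in set optimization*, J. Nonlinear Convex Anal. **16** (2015), 1511–1537.

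[2] T. Q. Bao and M. A. Théra, *On extended versions of Dancs–Hegedüs–Medvegyev's fixed-point theorem*, Optimization **66** (2017), 875–887; arXiv:1508.01925.

[3] H. Brézis and F. E. Browder, *A general principle on ordered sets in nonlinear functional analysis*, Adv. Math. **21** (1976), 355–364.

[4] N. Brunner, *Topologische Maximalprinzipien*, Z. Math. Logik Grundlag. Math. **33** (1987), 135–139.

[5] S. Dancs, M. Hegedüs and P. Medvegyev, *A general ordering and fixed-point principle in complete metric space*, Acta Sci. Math. (Szeged) **46** (1983), 381–388.

[6] I. Ekeland, *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.) **1** (1979), 443–474.

[7] A. Göpfert, Chr. Tammer and C. Zălinescu, *On the vectorial Ekeland's variational principle and minimal points in product spaces*, Nonlinear Anal. **39** (2000), 909–922.

[8] A. H. Hamel and C. Zălinescu, *Minimal element theorems revisited*, J. Math. Anal. Appl. **486** (2020), 123935; arXiv:1805.12193.

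[9] B. G. Kang and S. Park, *On generalized ordering principles in nonlinear analysis*, Nonlinear Anal. **14** (1990), 159–165.

[10] M. Turinici, *A generalization of Altman's ordering principle*, Proc. Amer. Math. Soc. **90** (1984), 128–132.

[11] M. Turinici, *Metric variants of the Brezis–Browder ordering principle*, Demonstratio Math. **22** (1989), 213–228.

[12] M. Turinici, *Gauge Brezis–Browder principles and dependent choice*, arXiv:1302.5415, 2013.
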